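# OPTIMAL CODING OF CENSORING INTERVALS FOR DISTANCE CORRELATION SCREENING OF ULTRAHIGH-DIMENSIONAL FAILURE TIME DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distance correlation can screen covariates for an interval-censored failure time once each observation has been coded as a Euclidean vector. We determine how much dependence such a code loses and how much of the loss is avoidable. We assume a bounded follow-up and two examination times that are independent of the failure time and covariates and have a Lipschitz density bounded away from zero, together with moment and nondegeneracy conditions. If a covariate has squared distance correlation $\rho$ with the unobserved failure time, its worst-case squared distance correlation with the length–endpoint code of Zhang, Du, Liu and Sun is of order $\rho^3$. No code that is Lipschitz within each censoring type does better. We prove that no integrable code of fixed dimension guarantees more than $\rho^{2-o(1)}$, and we construct a planar code that attains the power 2. When the failure time has a bounded density, the optimal power in dimension $d$ is $3/2+1/(2d)$, and a space-filling code attains it. For bounded codes, with inactive covariates independent of the failure time, these powers give the exact exponent of the dimensionality that screening can handle.

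*Key words and phrases:* Distance correlation, expander graph, interval-censored data, lower bound, space-filling curve, sure screening property.

## 1. Introduction

Marginal screening is a standard first step when covariates far outnumber subjects. Fan and Lv (2008) introduced it for linear models, and Li, Zhong and Zhu (2012) obtained a model-free version from the distance correlation (DC) of Székely, Rizzo and Bakirov (2007). With interval-censored (IC) data, the failure time $T$ is only located relative to the examination times, so the DC between a covariate and $T$ has no direct sample version.

Two approaches have been developed for such responses. One estimates distribution functions nonparametrically (Hu et al., 2020; Zhong et al., 2023). The other, due to Zhang et al. (2023), replaces $T$ by the length and one endpoint of its censoring interval and applies the DC to this planar vector. Li, Cao, Sun and Tang (2023) also studied DC screening, for massive IC samples. In the simulations of Zhang et al., the planar code clearly outperformed the naive code consisting of both examination times and the censoring indicators. Their theory assumes a lower bound on the DC with the *coded* response. It therefore leaves open how much dependence on $T$ is needed, why one code beats the other, and whether a better code exists.

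We answer these questions for two independent, continuously distributed examinations, under the conditions of Section 4. Say that a code has exponent $\theta$ if a squared DC of $\rho$ with $T$ becomes, in the worst case, $\rho^{\theta+o(1)}$ after coding. Smaller is better, and complete data have exponent 1. Table 1 lists the results.

**Table 1.** Exponents under conditions C1 and C2.

| Code | General failure time | Bounded density (C3) |
|---|---|---|
| Naive | $4$ | $5/2$ |
| Length–endpoint | $3$ | $2$ |
| Best code that is Lipschitz within each censoring type | $3$ | $2$ |
| Best scalar code | between $2$ and $11/5$ | $2$ |
| Best planar code | $2$ | $7/4$ |
| Best code in $\mathbb R^d$, $d\ge2$ | $2$ | $3/2+1/(2d)$ |

The closest mathematical work compares a fixed kernel distance with a stronger distance. Vayer and Gribonval (2023) bounded Wasserstein distances by powers of kernel norms, and Gerber et al. (2023) found the sharp power relating total variation to energy distance for smooth densities. Our guarantees for the two existing codes are interpolation inequalities of that kind. The main new problem is the optimization over all measurable codes. Recoding before computing a DC has been studied for other purposes, namely robustness (Leyder, Raymaekers and Rousseeuw, 2024) and ordered categories (Zhang, 2026). Our constructions use the digit map of Morton (1966) and the expander argument of Berinde et al. (2008). The lower bounds combine the bump perturbations of nonparametric testing with a dimension count familiar from the theory of widths (Pinkus, 1985).

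Section 2 fixes the notation, Section 3 describes the codes, and Section 4 states the theorems. Section 5 discusses their scope. Complete proofs follow in the Supplementary Materials.

## 2. Notations, Codes and Distance Correlation

Take the follow-up period to be $[0,1]$, and replace the failure time $T$ by $\min(T,1)$. A subject is examined at times $0<U<V<1$. Let $J=1,2,3$ according as $T\le U$, $U<T\le V$ or $T>V$, and put $\Delta_j=\mathbf 1(J=j)$. The observation $O=(U,V,J)$ lies in one of three copies of the triangle $\{0<u<v<1\}$, which we call *sheets*.

The data are $n$ independent copies of $(O,\mathbf Z)$, where $\mathbf Z=(Z_1,\dots,Z_p)$. Let $\mathcal A$ index the covariates on which $P(T>t\mid\mathbf Z)$ depends.

For integrable random vectors $X\in\mathbb R^a$ and $Y\in\mathbb R^d$, with characteristic functions denoted by $\varphi$,

$$\mathrm{dcov}^2(X,Y)=\frac1{c_ac_d}\iint\frac{|\varphi_{X,Y}(s,t)-\varphi_X(s)\varphi_Y(t)|^2}{|s|^{a+1}|t|^{d+1}}\,ds\,dt,$$

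where $c_d=\pi^{(d+1)/2}/\Gamma\{(d+1)/2\}$. Dividing by $\{\mathrm{dcov}^2(X,X)\,\mathrm{dcov}^2(Y,Y)\}^{1/2}$ gives $\mathrm{dcorr}^2(X,Y)$, with $0/0=0$.

A *code* is a Borel map $\phi$ from the three sheets to $\mathbb R^d$, not almost everywhere constant, such that $Y=\phi(O)$ is integrable for every law of $T$. Define

$$\rho_k=\mathrm{dcorr}^2(Z_k,T),\qquad \omega_k=\mathrm{dcorr}^2(Z_k,Y).$$

We drop the index $k$ when considering a single covariate.

## 3. Coding and Screening Procedures

Let $\hat\omega_k$ be $\omega_k$ evaluated at the empirical distribution. Screening ranks the covariates by $\hat\omega_k$. We study four codes.

**The naive code** is $(U,V,\Delta_1,\Delta_2,\Delta_3)$.

**The length–endpoint code** of Zhang et al. (2023) is $(L,H)$, which equals $(U,U)$, $(V-U,V)$ or $(\eta-V,V)$ for $J=1,2,3$. Here $\eta\ge3$ is fixed.

The two new codes have the form

$$Y=\gamma(H)+3Je_1,\qquad \gamma:[0,1]\to[0,1]^d,$$

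where $e_1$ is the first coordinate vector. Both are functions of $(L,H)$, and neither depends on $n$ or on any unknown distribution. Write $t=0.t_1t_2\cdots$ in binary.

**The digit code** gives the $i$th coordinate of $\gamma(t)$ the binary digits $t_i,t_{i+d},t_{i+2d},\dots$.

**The hash code** is built in stages $\ell=1,2,\dots$. Stage $\ell$ has $O(\ell^3)$ *components*. Each component assigns a label to $t$, using $t_1,\dots,t_\ell$ and an auxiliary index $i\in\{1,\dots,D\}$.

- For each $0\le j\le\ell$ there is a *plain* component, with label $(t_1,\dots,t_j)$ and $D=1$.
- For each $0\le j<\ell$, $s\in\{1,2,4,\dots,2^j\}$ and $\epsilon\in\{2^{-4},\dots,2^{-\ell-5}\}$ there is a *hashed* component, with label $(t_{j+1},\,i,\,\psi_i(t_1,\dots,t_j))$. Here $D$ is the power of two in $[\ell/\epsilon,2\ell/\epsilon)$, and the maps $\psi_i:\{0,1\}^j\to\{1,\dots,16s/\epsilon\}$ satisfy

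$$\sum_{i=1}^D|\psi_i(S)|\ge(1-\epsilon)D|S|\quad\text{whenever } |S|\le2s. \tag{3.1}$$

Such maps exist by Lemma 4 below.

Since $\sum\ell^3\ell^{-5}<\infty$, we can give the components disjoint cubes in $(0,1)^d$, of side $c\ell^{-5}$ at stage $\ell$. If a component has $M$ labels, divide its cube into $\lceil M^{1/d}\rceil^d$ equal subcubes and place the labels at distinct centers.

The later digits of $t$ select the component. Choose disjoint, sufficiently large finite sets $B_\ell$ of digit positions with $\min B_\ell>3\ell$. For uniform $t$, separate groups of digits in $B_\ell$ do three things:

1. They declare stage $\ell$ active, with a probability between $1/(8\ell^2)$ and $1/(4\ell^2)$.
2. They pick a component of that stage, each with probability at least $c\ell^{-3}$.
3. They pick its index $i$ uniformly.

Let $\gamma(t)$ be the position of the label produced by the last active stage. If there is no last active stage, set $\gamma(t)=0$.

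## 4. Asymptotic Properties

Fix $\lambda\in(0,1/2]$. We use the following conditions.

**C1.** $(U,V)$ is independent of $(T,\mathbf Z)$. It has a fixed density $g$ that is Lipschitz and bounded away from zero on the triangle.

**C2.** The law of $T$ dominates $\lambda$ times Lebesgue measure on $[0,1]$. Each covariate satisfies $E\exp(\lambda|Z|)\le2$ and $\mathrm{dcov}^2(Z,Z)\ge\lambda$.

**C3.** On $[0,1)$, $T$ has a density bounded by $1/\lambda$.

Condition C1 is assumed throughout and covers, for example, two ordered uniform examinations. Condition C2 allows discrete and continuous covariates, and its first part serves only to keep distance variances away from zero.

Let $\mathcal P$ be the class of laws of $(Z,T)$ satisfying C2, and let $\mathcal P_b$ be the subclass satisfying C3. On either class, define

$$m_\phi(r)=\inf\{\omega:\rho\ge r\}.$$

The code has *exponent at least* $\theta$ if $m_\phi(r)\le r^{\theta-o(1)}$ as $r\to0$. It has *exponent at most* $\theta$ if $m_\phi(r)\ge r^{\theta+o(1)}$, and *exponent* $\theta$ if both hold. We treat the existing codes first, then the universal bound and its attainment.

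**Theorem 1.** *(i) For the length–endpoint code, $m_\phi(r)\asymp r^3$ on $\mathcal P$ and $m_\phi(r)\asymp r^2$ on $\mathcal P_b$, as $r\to0$.*

*(ii) Every code that is Lipschitz on each sheet has $m_\phi(r)=O(r^3)$ on $\mathcal P$ and $m_\phi(r)=O(r^2)$ on $\mathcal P_b$.*

*(iii) The naive code has exponent $4$ on $\mathcal P$ and $5/2$ on $\mathcal P_b$.*

**Theorem 2.** *Every code in $\mathbb R^d$ has exponent at least $2$ on $\mathcal P$ and at least $3/2+1/(2d)$ on $\mathcal P_b$. Both bounds hold already for a balanced binary covariate, and the second holds with $T$ uniformly distributed.*

**Theorem 3.** *(i) For every $d\ge1$, the digit code and the hash code have exponent $3/2+1/(2d)$ on $\mathcal P_b$.*

*(ii) On $\mathcal P$, the hash code has exponent $2$ if $d\ge2$, and exponent at most $11/5$ if $d=1$.*

Thus the length–endpoint code is optimal among sheetwise Lipschitz codes, a class that includes midpoint and endpoint imputation. A single planar code improves on it in both classes and is optimal in both among planar codes. Since $T$ is uniform in the second bound of Theorem 2, even knowing $g$ and the marginal survival function does not help a code to evade that bound.

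The exponent determines when screening works.

**Theorem 4.** *Let $\phi$ be a bounded code with exponent $\theta$ on $\mathcal Q\in\{\mathcal P,\mathcal P_b\}$. Let $p=\lceil\exp(n^\alpha)\rceil$, where $0<\alpha<1$, and let $\kappa>0$. Consider all models in which every $(Z_k,T)$ has its law in $\mathcal Q$, with $\rho_k\ge n^{-\kappa}$ for $k\in\mathcal A$ and $\rho_k=0$ for $k\notin\mathcal A$.*

*(i) If $\alpha<1-\theta\kappa$, then for every $\zeta\in(\theta\kappa,1-\alpha)$, uniformly over these models,*

$$P\Big(\max_{k\notin\mathcal A}\hat\omega_k<n^{-\zeta}<\min_{k\in\mathcal A}\hat\omega_k\Big)\to1.$$

*(ii) If $\alpha>1-\theta\kappa$, there are such models with $\mathcal A=\{1\}$ in which, with probability tending to one, at least $p^{1-o(1)}$ inactive covariates are ranked above $Z_1$.*

Zhang et al. (2023) standardize $L$ and $H$. Theorems 1(i) and 4 also hold for that version, as shown in Section S5. On $\mathcal P$, the boundary for their procedure is therefore $\alpha=1-3\kappa$, compared with $1-4\kappa$ for the naive code. The planar hash code moves it to $1-2\kappa$. The proof of Theorem 4(ii) needs only that the exponent is at least $\theta$, so by Theorem 2 no bounded code moves it further.

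## 5. Discussion and Concluding Remarks

We have found the best exponent in every dimension for bounded failure time densities, and in every dimension $d\ge2$ for general failure times. One entry of Table 1 remains undetermined: for scalar codes on $\mathcal P$, we know only that the optimum lies in $[2,11/5]$.

The results concern worst cases, and we make no claim about performance at moderate sample sizes. The digit code is simple to compute, whereas our bounds for the hash code carry large logarithmic factors. The lower bounds apply to the DC with a code of fixed dimension. They do not restrict procedures that estimate conditional survival functions or let the dimension grow with $n$. Examination times that depend on covariates, or follow a fixed schedule, are outside C1.

## Supplementary Materials

### S1. Preliminaries

Constants $c,C>0$ may depend on $\lambda$, $g$ and the code. We write $\|\cdot\|$ for an $L^2$ or Hilbert norm, and $\|f\|_{BV}=\sup|f|+\mathrm{TV}(f)$ for functions on $[0,1)$.

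We use the following standard identities (Székely, Rizzo and Bakirov, 2007; Lyons, 2013). There is a map $\Phi$ from $\mathbb R^d$ to a separable Hilbert space with $\Phi(0)=0$ and $\|\Phi(y)-\Phi(y')\|^2=|y-y'|$. For a signed measure $\nu$ with total mass zero and a finite first moment,

$$\mathcal E(\nu):=-\iint|y-y'|\,d\nu\,d\nu=2\Big\|\int\Phi\,d\nu\Big\|^2=\frac1{c_d}\int\frac{|\hat\nu(\xi)|^2}{|\xi|^{d+1}}\,d\xi. \tag{S1}$$

Also, for any such maps,

$$\mathrm{dcov}(X,Y)=2\,\|E\{\Phi(X)\otimes\Phi(Y)\}-E\Phi(X)\otimes E\Phi(Y)\|. \tag{S2}$$

Let $P_0$ be the law of $O$ when $T$ is uniform. Under C2 the law of $O$ dominates $\lambda P_0$. Hence the covariance operator of $\Phi(Y)$ dominates $\lambda$ times its nonzero value under $P_0$. By (S2), $\mathrm{dcov}(Y,Y)\ge c$, and likewise $\mathrm{dcov}(T,T)\ge c$. The distance variances of $Z$, of $T$ and of bounded codes are also bounded above.

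For a bounded function $f$, let $\nu_f$ have densities

$$g(u,v)f(u),\qquad g(u,v)\{f(v)-f(u)\},\qquad -g(u,v)f(v)$$

on sheets 1, 2 and 3. Let $Q(f)$ be $\mathcal E$ of the image of $\nu_f$ under $\phi$. It is a nonnegative quadratic form. The marginal densities $g_U$ and $g_V$ are Lipschitz, with $g_U\ge c$ on $[0,1/2]$ and $g_V\ge c$ on $[1/2,1]$.

For dyadic $h$, put $R_h(f)=h\sum_I(\mathrm{osc}_If)^2$, where $I$ runs over the dyadic intervals of length $h$. If $\bar f_I$ is any weighted average of $f$ over $I$, then

$$\|f\|^2\le2h\sum_I\bar f_I^2+2R_h(f). \tag{S3}$$

**Lemma 1.** *Let $f_z(t)=\mathrm{cov}\{\mathbf 1(Z\le z),\mathbf 1(T\le t)\}$. On $\mathcal P$,*

$$\rho\asymp\int\|f_z\|^2dz,\qquad \omega\le C\int Q(f_z)\,dz,\qquad \int\|f_z\|_{BV}^2\,dz\le C,$$

*and $\omega\asymp\int Q(f_z)\,dz$ for bounded codes. Moreover, $\int R_h(f_z)\,dz$ is at most $Ch$ on $\mathcal P$ and at most $Ch^2$ on $\mathcal P_b$.*

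*Proof.* For scalars, take $\Phi(x)=\mathbf 1(x\le\cdot)-\mathbf 1(0\le\cdot)\in L^2(\mathbb R)$. By C1, the measure $\mathrm{cov}\{\mathbf 1(Z\le z),\mathbf 1(O\in\cdot)\}$ equals $\nu_{f_z}$. So (S1) and (S2) give

$$\mathrm{dcov}^2(Z,T)=4\int\|f_z\|^2dz,\qquad \mathrm{dcov}^2(Z,Y)=2\int Q(f_z)\,dz.$$

The claims about $\rho$ and $\omega$ follow from the bounds on the distance variances.

Put $w_z=P(Z\le z)P(Z>z)$, so that $\int w_z\,dz\le E|Z|\le C$. The function $f_z$ is $w_z$ times a difference of two distribution functions, and hence $\|f_z\|_{BV}\le3w_z$. Also $R_h(f)\le h\|f\|_{BV}^2$.

Under C3, with $f_T$ the density of $T$, we have $f_z'(t)=f_T(t)\{P(Z\le z\mid T=t)-P(Z\le z)\}$. Thus $\|f_z'\|^2\le w_z/\lambda$. Finally, $R_h(f_z)\le h^2\|f_z'\|^2$. ∎

**Lemma 2.** *Fix a smooth $\chi\ge0$, compactly supported in $(-1/2,1/2)^d$, with $\chi(0)>0$. Given finitely many disjoint open coordinate cubes of side $\delta$ with centers $y_b$, put $X_b=\int\chi\{(y-y_b)/\delta\}\,d\nu(y)$. Then $\sum_bX_b^2\le C\delta^{-1}\mathcal E(\nu)$.*

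*Proof.* Let $\Psi(y)=\sum_bX_b\chi\{(y-y_b)/\delta\}$. The supports are disjoint, so

$$\int|\hat\Psi|^2|\xi|^{d+1}d\xi\le C\|\Psi\|\,\|\nabla^{d+1}\Psi\|\le C\delta^{-1}\sum X_b^2.$$

Fourier inversion, the Cauchy–Schwarz inequality and (S1) give $\sum X_b^2=\int\Psi\,d\nu\le C\{\mathcal E(\nu)\,\delta^{-1}\sum X_b^2\}^{1/2}$. ∎

**Lemma 3.** *Suppose that a bounded code satisfies*

$$\|f\|^2\le C\{h^{-\beta}Q(f)+R_h(f)\} \tag{S4}$$

*for all $f$ of bounded variation, along a geometric sequence of dyadic $h\to0$. Then $m_\phi(r)\ge cr^{1+\beta}$ on $\mathcal P$ and $m_\phi(r)\ge cr^{1+\beta/2}$ on $\mathcal P_b$.*

*Proof.* Apply (S4) to $f_z$ and integrate. By Lemma 1, $\rho\le C(h^{-\beta}\omega+h)$ on $\mathcal P$ and $\rho\le C(h^{-\beta}\omega+h^2)$ on $\mathcal P_b$. Choose $h\asymp\rho$, respectively $h\asymp\rho^{1/2}$, so that the last term contributes at most $\rho/2$. ∎

**Two families of laws.** Let $K$ be a large integer and $h=1/(4K)$. Divide $[1/4,3/4]$ into $K$ intervals of length $2h$. Let $b_i$ consist of a tent of height 1 on the first half of the $i$th interval and a tent of height $-1$ on the second half. Then

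$$\textstyle\int b_i=0,\qquad \|b_i\|^2=2h/3,\qquad |b_i'|\le2/h,\qquad \int|b_i'|=4.$$

Let $Z$ be a uniform sign, and give $T$ the conditional density $f_T-Zf'$, with one of two choices:

- the *sparse law* has $f=b_i/8$ and $f_T=1/2+|f'|$;
- the *dense law* has $f=(h/2)\sum_ix_ib_i$, where $\|x\|_\infty\le1$, and $f_T=1$.

The first lies in $\mathcal P$ and the second in $\mathcal P_b$. In both, $f_z=f/2$ for $z\in[-1,1)$ and $f_z=0$ otherwise. Therefore $\omega\le CQ(f)$, while $\rho\asymp h$ for the sparse law and $\rho\asymp h^3\|x\|_2^2$ for the dense law. Consecutive values of $h$ have bounded ratios and $m_\phi$ is monotone, so bounds obtained from these laws hold for all small $r$.

### S2. Proof of Theorem 1

*Guarantee for the length–endpoint code.* Apply Lemma 2 to the image of $\nu_f$, with $\delta=h$. Use the square $I\times I$ for $I\subset[0,1/2)$ and the square $(\eta-I)\times I$ for $I\subset[1/2,1)$. Sheet 1, respectively sheet 3, contributes to $X_I$ a term of modulus at least $ch|\bar f_I|$, for some weighted average $\bar f_I$.

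The only other contribution comes from sheet 2. There $(v-u,v)\in I\times I$ forces $v\in I$ and $u<h$. This contribution is at most $Ch(\int_I|f|+\int_0^h|f|)$, and the sum of its squares over $I$ is at most $Ch^2\|f\|^2$. By (S3) and Lemma 2,

$$\|f\|^2\le Ch^{-2}Q(f)+Ch\|f\|^2+2R_h(f).$$

For small $h$ this gives (S4) with $\beta=2$.

*Guarantee for the naive code.* For $I\subset[0,1/2)$, use the cubes of side $h$ centered on the squares $I\times I'$ of sheet 1, where $I'\subset[1/2,1)$. For $I\subset[1/2,1)$, use those centered on the squares $I'\times I$ of sheet 3, where $I'\subset[0,1/2)$.

Each $I$ has $1/(2h)$ cubes, and each gives $|X_{I,I'}|\ge ch^2|\bar f_{I,I'}|$ for a weighted average of $f$ over $I$. Choosing the cube with the smallest $|X_{I,I'}|$ yields $\bar f_I^2\le Ch^{-3}\sum_{I'}X_{I,I'}^2$. By (S3) and Lemma 2, (S4) holds with $\beta=3$. Lemma 3 now gives the required lower bounds on $m_\phi$ for both codes.

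*Reduction for the upper bounds.* Suppose that $\max_iQ(b_i)\le q_h$. A sparse law then has $\rho\asymp h$ and $\omega\le Cq_h$. For a dense law with independent random signs $x_i$,

$$EQ(f)=\frac{h^2}4\sum_iQ(b_i)\le Chq_h.$$

So some choice of signs gives $\rho\asymp h^2$ and $\omega\le Chq_h$. It remains to obtain $q_h=Ch^3$ for sheetwise Lipschitz codes and $q_h=Ch^4\log(1/h)$ for the naive code.

*Lipschitz codes.* Fix $y'$ and put $d_j(u,v)=|\phi(u,v,j)-y'|$. Then $\int|\phi-y'|\,d\nu_{b_i}=\int b_i(t)k(t)\,dt$, where

$$k(t)=\int_t^1\{g(d_1-d_2)\}(t,v)\,dv+\int_0^t\{g(d_2-d_3)\}(u,t)\,du.$$

The function $k$ is Lipschitz uniformly in $y'$. Since $\int b_i=0$, the integral is $O(h^2)$. Integrating again against the image of $\nu_{b_i}$, whose total variation is $O(h)$, gives $Q(b_i)\le Ch^3$. This proves (ii) and completes (i).

*The naive code.* The measure $\nu_{b_i}$ is a signed sum of four measures, each on one sheet, with density $g(u,v)b_i(u)$ or $g(u,v)b_i(v)$. For each of these, let $\sigma$ be its positive part. Let $\sigma'$ be the translate of $\sigma$ by the vector $a$ of length $h$ in the corresponding coordinate.

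The measure equals $\sigma-\sigma'$ plus a remainder of total variation $O(h^2)$. Indeed, $g$ is Lipschitz, and the mismatch along the edge $u=v$ has area $O(h^2)$. The signed sum of the four remainders has mass zero and bounded support, so its energy is $O(h^4)$.

With $w=y-y'$,

$$\mathcal E(\sigma-\sigma')=\iint(|w+a|+|w-a|-2|w|)\,d\sigma\,d\sigma\le h^2\iint\frac{d\sigma\,d\sigma}{|w|}\le Ch^4\log(1/h),$$

because $\sigma$ has a bounded density on a bounded planar strip of width $h$. Since $\mathcal E^{1/2}$ is a seminorm, $Q(b_i)\le Ch^4\log(1/h)$. ∎

### S3. Proof of Theorem 2

The density $\xi_i=d\nu_{b_i}/dP_0$ equals

$$\frac{b_i(u)}u,\qquad \frac{b_i(v)-b_i(u)}{v-u},\qquad -\frac{b_i(v)}{1-v}$$

on the three sheets. It vanishes unless $u$ or $v$ lies in the $i$th interval. Its modulus is at most 4 on sheets 1 and 3, and at most $2\min\{h^{-1},(v-u)^{-1}\}$ on sheet 2. Hence

$$E_0\xi_i^2\le Ch+Ch\int_0^1\min(h^{-2},s^{-2})\,s\,ds\le Ch\log(1/h).$$

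At any observation, at most two of the $\xi_i$ are nonzero. Applying the Cauchy–Schwarz inequality on each set $\{\xi_i\ne0\}$ gives, for every Hilbert-valued $W(O)$,

$$\sum_i\|E_0(\xi_iW)\|^2\le Ch\log(1/h)\,E_0\|W\|^2. \tag{S5}$$

Take $W=\Phi(Y)$, for which $E_0\|W\|^2=E_0|Y|<\infty$. Then some $i$ has $Q(b_i)=2\|E_0\{\xi_i\Phi(Y)\}\|^2\le Ch^2\log(1/h)$. The corresponding sparse law proves the bound on $\mathcal P$.

For $\mathcal P_b$ we quantize the code. The ball $|y|\le h^{-8}$ is covered by the unit ball and $O(\log(1/h))$ dyadic shells. A grid of about $cK/\log(1/h)$ points on each of these gives a map $\Pi$, with at most $K/2$ nonzero values, such that

$$|y-\Pi y|\le C\{h\log(1/h)\}^{1/d}(1+|y|)\qquad(|y|\le h^{-8}).$$

Set $\Pi y=0$ outside the ball, and let $v_i=E_0[\xi_i\{\Phi(Y)-\Phi(\Pi Y)\}]$.

The event $|Y|>h^{-8}$ contributes at most $Ch^{-1}E_0\{|Y|^{1/2}\mathbf 1(|Y|>h^{-8})\}\le Ch^3$ to $\|v_i\|$. Using (S5) on the complementary event, we obtain

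$$\sum_i\|v_i\|^2\le Ch^{1+1/d}\log^2(1/h).$$

The vectors $E_0\{\xi_i\Phi(\Pi Y)\}$ span a space of dimension at most $K/2$. Therefore

$$\mathcal N=\Big\{x\in\mathbb R^K:\sum_ix_iE_0\{\xi_i\Phi(\Pi Y)\}=0\Big\}$$

has dimension at least $K/2$. Let $G$ be a standard Gaussian vector in $\mathcal N$. Its covariance is a projection, so $E\|\sum G_iv_i\|^2\le\sum\|v_i\|^2$. For large $K$, with positive probability,

$$\|G\|_2^2\ge K/4,\qquad \|G\|_\infty\le2\sqrt{\log K},\qquad \Big\|\sum G_iv_i\Big\|^2\le2\sum\|v_i\|^2.$$

Indeed, the first two events have probability tending to one, and the third has probability at least $1/2$.

Use the dense law with $x=G/(2\sqrt{\log K})$. Since $x\in\mathcal N$, we have $Q(f)=(h^2/2)\|\sum x_iv_i\|^2$. Thus

$$\rho\ge ch^2/\log(1/h),\qquad \omega\le Ch^{3+1/d}\log^2(1/h).$$

The exponent is therefore at least $(3+1/d)/2$. ∎

### S4. Proof of Theorem 3

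By Theorem 2, only lower bounds on $m_\phi$ are needed.

*The digit code.* Let $h=2^{-jd}$. Up to null sets, $\gamma$ preserves Lebesgue measure and maps the dyadic intervals of length $h$ onto the dyadic cubes of side $\delta=h^{1/d}$. Apply Lemma 2 to the cubes $\gamma(I)+3e_1$ for $I\subset[0,1/2)$ and $\gamma(I)+9e_1$ for $I\subset[1/2,1)$. Each gives $|X_I|\ge ch|\bar f_I|$. By (S3), inequality (S4) holds with $\beta=1+1/d$, and Lemma 3 applies.

For the hash code we need the following form of Proposition 6 and Lemma 16 of Berinde et al. (2008). We include the argument.

**Lemma 4.** *Maps satisfying (3.1) exist. For $x$ indexed by $\{0,1\}^j$, put $(Ax)_{i,b}=\sum_{I:\psi_i(I)=b}x_I$, and let $x_s^*$ be the $s$th largest of the $|x_I|$. If $\|x\|_1\le1$ and $a=sx_s^*\ge16\epsilon$, then $\|Ax\|_2^2\ge Da^2/(4s)$.*

*Proof.* Choose all values $\psi_i(I)$ independently and uniformly. For $|S|=k\le2s$, the number $Dk-\sum_i|\psi_i(S)|$ of repeated values is stochastically dominated by a binomial variable with parameters $Dk$ and $\epsilon/8$. It exceeds $\epsilon Dk$ with probability at most $(e/8)^{\epsilon Dk}\le e^{-\ell k}$. Since $2^je^{-\ell}<1/2$, a union bound over all $S$ proves existence.

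Sort the coordinates by decreasing $|x_I|$ into blocks $S_0,S_1,\dots$ of size $s$. Let $\Gamma$ be the set of rows of $A$ met by $S_0$, so that $|\Gamma|\le Ds$. By (3.1), at least $(1-2\epsilon)Ds$ of these rows are met exactly once by $S_0$.

For $m\ge1$, applying (3.1) to $S_0\cup S_m$ shows that $S_m$ has at most $2\epsilon Ds$ incidences with $\Gamma$. Each coordinate in $S_m$ has modulus at most $\|x_{S_{m-1}}\|_1/s$. Consequently,

$$\sum_{(i,b)\in\Gamma}|(Ax)_{i,b}|\ge(1-2\epsilon)Da-2\epsilon D\ge Da/2.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

*Step 1: a bound for each component.* Fix a stage-$\ell$ component with $M$ labels, and let $F$ be $fg_U$ or $fg_V$. For each label $b$, define

$$\mu_F(b)=\frac1D\sum_{i=1}^D\int F(t)\,\mathbf 1\{\mathrm{label}(t,i)=b\}\,dt.$$

Since $\sum_\ell1/(4\ell^2)<1/2$, the component is selected with probability $\pi\ge c\ell^{-5}$. This event and the index $i$ depend only on digits beyond position $3\ell$. Hence, if $F$ is constant on dyadic intervals of length $2^{-3\ell}$, the image of $F(t)\,dt$ under $\gamma$ puts mass exactly $\pi\mu_F(b)$ on label $b$.

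Replacing a general $F$ by its averages on those intervals leaves $\mu_F$ unchanged. It changes the image measure by at most $2^{-3\ell}\,\mathrm{TV}(F)$ in total variation. The subcubes of the component have side at least $c\ell^{-5}M^{-1/d}$, and each contains at most one value of $\gamma$. Lemma 2, applied to their translates for sheet 1 or sheet 3, gives

$$\|\mu_F\|_2^2\le C\ell^{15}\{M^{1/d}Q(f)+2^{-6\ell}\|f\|_{BV}^2\}. \tag{S6}$$

*Step 2: bounded densities.* Use the plain component with $j=\ell$, and put $h=2^{-\ell}$. Here $M=1/h$ and $\mu_F(I)=\int_IF$. Taking $F=fg_U$ on the first half of $[0,1)$ and $F=fg_V$ on the second half, (S3) and (S6) give

$$\|f\|^2\le C\ell^{15}\{h^{-1-1/d}Q(f)+h^5\|f\|_{BV}^2\}+2R_h(f).$$

On $\mathcal P_b$, Lemma 1 then gives $\rho\le C\ell^{15}h^{-1-1/d}\omega+Ch^2$. Choosing $h\asymp\rho^{1/2}$, with $Ch^2\le\rho/2$, completes (i).

*Step 3: general failure times.* Let $\beta=1$ if $d\ge2$, and $\beta=6/5$ if $d=1$. We claim that, for all large $\ell$,

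$$\|f\|^2\le C\ell^{C}2^{\beta\ell}Q(f)+C2^{-\ell}\|f\|_{BV}^2. \tag{S7}$$

By Lemma 1 this implies $\rho\le C\ell^C2^{\beta\ell}\omega+C2^{-\ell}$. Choosing $2^{-\ell}\asymp\rho$, with $C2^{-\ell}\le\rho/2$, then proves (ii).

Let $F$ be whichever of $fg_U$ and $fg_V$ has the larger norm, so that $\sigma=\|F\|\ge c\|f\|$. By homogeneity, take $\|f\|_{BV}$ to be a constant small enough that $\|F\|_{BV}\le1$. If $\sigma^2<8\cdot2^{-\ell}$, then (S7) is immediate. Otherwise it suffices to prove

$$Q(f)\ge c\ell^{-C}\sigma^{2(1+\beta)}. \tag{S8}$$

For a dyadic interval $I$ of length $2^{-j}$, with halves $I_0$ and $I_1$, put $x_I=2^j(\int_{I_0}F-\int_{I_1}F)$. Since $|x_I|\le\mathrm{osc}_IF$, the vector $x^{(j)}$ of these numbers satisfies $\|x^{(j)}\|_1\le1$. Parseval's identity for the Haar basis reads

$$\sigma^2=\Big(\int F\Big)^2+\sum_{j\ge0}2^{-j}\|x^{(j)}\|_2^2.$$

The terms with $j\ge\ell$ total at most $2^{1-\ell}\le\sigma^2/4$.

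If $(\int F)^2\ge\sigma^2/2$, then (S6) for the plain component with $j=0$ gives (S8). Otherwise some $j<\ell$ has $h\|x\|_2^2\ge\sigma^2/(4\ell)$, where now $h=2^{-j}$ and $x=x^{(j)}$.

Group the ordered coordinates of $x$ by their ranks into the at most $\ell$ ranges $[s,2s)$, with $s$ a power of two. Some such $s\le2^j$ has $\tau:=s(x_s^*)^2\ge\|x\|_2^2/\ell$. With $a=sx_s^*$,

$$h\tau\ge\frac{\sigma^2}{4\ell^2}\ge2^{-2\ell},\qquad 2^{-\ell}\le\tau^{1/2}\le a\le1. \tag{S9}$$

Stage $\ell$ therefore contains a hashed component with these $j$ and $s$, and with $a/32<\epsilon\le a/16$. It has $D\le C\ell/a$ and $M=32Ds/\epsilon\le C\ell/\tau$. Its label masses satisfy

$$\mu_F(0,i,b)-\mu_F(1,i,b)=h(Ax)_{i,b}/D.$$

By Lemma 4,

$$\|\mu_F\|_2^2\ge\frac{h^2\tau}{8D}\ge\frac{ch^2\tau^{3/2}}\ell.$$

By (S9) the right side is at least $c2^{-4\ell}/\ell$, so the last term of (S6) can be absorbed for large $\ell$. We obtain

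$$Q(f)\ge c\ell^{-17}h^2\tau^{3/2+1/d}. \tag{S10}$$

If $d\ge2$, this is at least $c\ell^{-17}(h\tau)^2$, and (S9) gives (S8).

If $d=1$, use also the plain component with $j+1$ digits. It has $M=2/h$ and $\|\mu_F\|_2^2\ge h^2\|x\|_2^2/2\ge h^2\tau/2$. In the same way, (S6) gives $Q(f)\ge c\ell^{-15}h^3\tau$. A weighted geometric mean of this bound and (S10) yields

$$Q(f)\ge c\ell^{-17}(h^2\tau^{5/2})^{4/5}(h^3\tau)^{1/5}=c\ell^{-17}(h\tau)^{11/5}.$$

Again (S9) gives (S8). ∎

### S5. Proof of Theorem 4

We use the Hilbert space Bernstein inequality of Pinelis and Sakhanenko (1986). If $W_1,\dots,W_n$ are independent and centered, with $E\|W_i\|^m\le m!B^m/2$ for all $m\ge2$, then their average satisfies

$$P(\|\bar W\|\ge t)\le2\exp\{-nt^2/(2B^2+2Bt)\}.$$

The vectors $\Phi(Z_k)$ and $\Phi(Y)$, their tensor squares and their tensor product have norms at most $C(1+|Z_k|)$. By C2, the inequality applies to each of them after centering. Formula (S2) also holds for the empirical distribution, and the population distance variances are bounded away from zero. Therefore

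$$P(|\hat\omega_k^{1/2}-\omega_k^{1/2}|>t)\le Ce^{-cnt^2},\qquad 0<t\le1. \tag{S11}$$

*(i)* Active covariates have $\omega_k\ge n^{-\theta\kappa-o(1)}$. Inactive ones are independent of $T$, so $\omega_k=0$ by C1. Take $\zeta'\in(\zeta,1-\alpha)$ and $t=n^{-\zeta'/2}$. The union bound in (S11) is $Cp\exp(-cn^{1-\zeta'})\to0$. Hence, uniformly and in probability,

$$n^\zeta\min_{k\in\mathcal A}\hat\omega_k\to\infty,\qquad n^\zeta\max_{k\notin\mathcal A}\hat\omega_k\to0.$$

*(ii)* Choose $\alpha'$ with $\max(0,1-\theta\kappa)<\alpha'<\alpha$, and put $m=\lceil n^{\alpha'}\rceil$. Choose the law of $(Z_1,T)$ in $\mathcal Q$ with $\rho_1\ge n^{-\kappa}$ and $\omega_1\le n^{-\theta\kappa+o(1)}$. By (S11), $\hat\omega_1=o_P(m/n)$. Let $Z_2,\dots,Z_p$ be uniform signs, independent of each other and of everything else.

Choose a unit vector $v$ such that $\langle\Phi(Y),v\rangle$ has positive variance under $P_0$. This variance is bounded away from zero on $\mathcal P$. Let $a_1,\dots,a_n$ be the sample values of $\langle\Phi(Y),v\rangle$, centered at their mean. They are bounded, and $\sum a_i^2\ge cn$ with probability tending to one. By (S2), for $k\ge2$,

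$$\hat\omega_k\ge c\Big(\frac1n\sum_ia_iZ_{ki}\Big)^2.$$

Condition on the responses, on the event $\sum a_i^2\ge cn$. Since $m=o(n)$, the subjects can be divided into $m$ groups, each with $\sum a_i^2\ge c'n/m$. A sum $S=\sum a_iZ_{ki}$ over one group is symmetric and satisfies $ES^4\le3(ES^2)^2$. The Paley–Zygmund inequality gives $P\{S\ge(ES^2)^{1/2}/2\}\ge3/32$.

When this event occurs in all $m$ groups, $\hat\omega_k\ge cm/n$. These events are conditionally independent across $k$. Their number is binomial, with mean at least $(p-1)(3/32)^m=p^{1-o(1)}$, and it exceeds half its mean with probability tending to one. This proves (ii). ∎

*Standardization.* Multiplying coordinates by factors in $[1/C,C]$ changes every distance covariance by a bounded factor, by a change of variables in its defining integral. The same holds for empirical distributions. The standard deviations of $L$ and $H$ are bounded above and away from zero on $\mathcal P$. So are their sample versions, with probability tending to one uniformly. Standardization therefore changes all $\omega_k$ and $\hat\omega_k$ by bounded factors only, which affects neither Theorem 1(i) nor the proof above.

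## References

Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H. and Strauss, M. J. (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. arXiv:0804.4666.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Statist. Soc. B* **70**, 849–911.

Gerber, P. R., Jiang, T., Polyanskiy, Y. and Sun, R. (2023). Density estimation using the perceptron. arXiv:2312.17701.

Hu, Q., Zhu, L., Liu, Y., Sun, J., et al. (2020). Nonparametric screening and feature selection for ultrahigh-dimensional case II interval-censored failure time data. *Biometrical J.* **62**, 1909–1925.

Leyder, S., Raymaekers, J. and Rousseeuw, P. J. (2024). Robust distance covariance. arXiv:2403.03722.

Li, H., Cao, Z., Sun, J. and Tang, N. (2023). New feature screening methods for massive interval-censored failure time data. *Statist. Sinica* preprint SS-2023-0309, doi:10.5705/ss.202023.0309.

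Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *J. Am. Statist. Assoc.* **107**, 1129–1139.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* **41**, 3284–3305.

Morton, G. M. (1966). *A Computer Oriented Geodetic Data Base and a New Technique in File Sequencing*. IBM, Ottawa.

Pinelis, I. F. and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* **30**, 143–148.

Pinkus, A. (1985). *n-Widths in Approximation Theory*. Springer, Berlin.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* **35**, 2769–2794.

Vayer, T. and Gribonval, R. (2023). Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *J. Mach. Learn. Res.* **24**.

Zhang, J., Du, M., Liu, Y. and Sun, J. (2023). A new model-free feature screening procedure for ultrahigh-dimensional interval-censored failure time data. *Statist. Sinica* **33**, 1809–1830.

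Zhang, Q. (2026). Categorical distance correlation under general encodings and its application to high-dimensional feature screening. arXiv:2601.13454.

Zhong, W., Qian, C., Liu, W., Zhu, L. and Li, R. (2023). Feature screening for interval-valued response with application to study association between posted salary and required skills. *J. Am. Statist. Assoc.* **118**, 805–817.
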